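# Sharp Newton Step Counts for Penalty-Barrier Transcription at a Touch Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neuenhofen and Kerrigan prove that their penalty-barrier finite element method converges when the barrier parameter $\tau$ does not exceed the penalty parameter $\omega$. They expect the number of primal-dual Newton steps to depend little on the tolerance. We show that this expectation fails on convex linear-quadratic problems whose state constraint has a single nondegenerate touch point, such as the Bryson–Denham problem. Let the elements have degree at least two and length at most $\mathrm{tol}^{2/3}/\log(1/\mathrm{tol})$. Suppose that $\tau\le\omega$, that each subproblem is solved up to residuals of order $\omega$, and that $\omega$ is then reduced by a bounded factor. Reaching $\omega=\mathrm{tol}$ then takes $\Omega(\mathrm{tol}^{-1/3})$ Newton steps. This holds for every choice of a common primal-dual step length in $(0,1]$ that preserves positivity, and no neighborhood of the central path is imposed on the inner iterates. The exponent is sharp. More generally, the optimal count along $\tau=\omega^\beta$ has order $\mathrm{tol}^{1/6-\beta/2}$ for $1/3<\beta\le1$. A schedule that leaves the region $\tau\le\omega$ reaches the same final nonlinear program in $O(\log^2(1/\mathrm{tol}))$ steps.

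## 1 Introduction

### 1.1 A Class of State-Constrained Problems

We consider the optimal control problem

$$\min_{y,u,z}\ F(y,u):=\frac12\int_0^1\big(y^\top Qy+|u|^2\big)\,dt\tag{LQa}$$

$$\text{subject to}\quad \dot y=Ay+Bu,\quad y(0)=y_0,\quad Ey(1)=y_E,\tag{LQb}$$

$$z=g_0+g^\top y,\qquad z\ge0,\tag{LQc}$$

with constant data and a scalar slack $z$. The Penalty-Barrier Finite Element method (PBF) of Neuenhofen and Kerrigan [1] replaces it by the nonlinear program

$$\min\ F(y,u)+\frac1{2\omega}\,r(y,u,z)-\tau\int_0^1\log z\,dt\tag{NLP}$$

over piecewise polynomials. Here $r$ is the sum of the squared $L^2$-residuals of the path equations and the squared residuals of the boundary conditions. All integrals are evaluated by quadrature.

The convergence theory in [1] assumes $\tau\le\omega$. For computations, [1, Sect. 4.2] recommends the primal-dual method of Forsgren and Gill [4], which lowers $\omega=\tau$ in stages down to a tolerance $\mathrm{tol}$. It is argued there that the iteration count is insensitive to the final parameters. In [1, Sect. 1.3], the integral form of (NLP) is also expected to counteract the growth of this count under mesh refinement. We determine how far these expectations can be made into guarantees.

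### 1.2 Contributions

We assume that the state constraint is active at one nondegenerate touch point. We study *runs* of the primal-dual method, in which each subproblem is solved approximately by damped Newton steps before the parameters are lowered. Precise definitions are in Sections 1.6 and 2.2. For mesh sizes $h\le\mathrm{tol}^{2/3}/\log(1/\mathrm{tol})$ we prove the following counts for reaching $\omega=\mathrm{tol}$.

| Barrier parameter | Reduction of $\omega$ per stage | Newton steps |
|---|---|---|
| $\tau\le\omega$ | bounded factor | every run needs $\Omega(\mathrm{tol}^{-1/3})$ |
| $\tau=\omega^\beta$, $1/3<\beta\le1$ | bounded factor | the best run needs $\Theta(\mathrm{tol}^{1/6-\beta/2})$ |
| $\tau\le\omega$ | at most $\omega\mapsto\omega^\chi$, fixed $\chi<4/3$ | every run needs $\Omega(\mathrm{tol}^{-1/8})$ |
| $\tau\approx\omega^{1/3}/\log^2(1/\omega)$, finally $\tau=\mathrm{tol}$ | bounded factor | some run needs $O(\log^2(1/\mathrm{tol}))$ |

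When $h$ is small but not tied to the tolerance, the first row becomes $\Omega\big(\min\{\mathrm{tol}^{-1/3},(h\log(1/h))^{-1/2}\}\big)$.

For these runs, the parameter range of [1] therefore admits no iteration bound that is uniform in the mesh and polylogarithmic in $1/\mathrm{tol}$. The last row shows that the obstruction lies in the route through the parameter plane. The final program is the same.

### 1.3 Motivation from the Contact Zone

The following heuristic explains the exponents. It is not used in the proofs.

At a touch point the multiplier $\lambda$ of the state constraint is a point mass. The penalty spreads this mass over a zone of some length $w$, where the constraint is violated by about $w^2$. Since $\lambda$ is the violation divided by $\omega$, we have $w^3\approx\omega$. Halving $\omega$ changes the violation by about $w^2$.

At the edge of the zone, both $z$ and $\omega\lambda$ have size $\sqrt{\omega\tau}$. A Newton step keeps both positive only if it changes the violation by $O(\sqrt{\omega\tau})$. This suggests $w^2/\sqrt{\omega\tau}=\omega^{1/6}\tau^{-1/2}$ steps.

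The difficulty is that unrestricted steps can drive $z\lambda$ close to zero, after which Newton's method can overshoot and make it large. We show that this cannot speed up the motion of the edge.

### 1.4 Literature on Iteration Counts

PBF is developed further in [2, 3]. For a fixed nondegenerate nonlinear program, primal-dual interior methods converge superlinearly in the limit [5], with constants that depend on the program. Interior methods in function space are analyzed by Weiser [6], Schiela [7], and Kruse and Ulbrich [8]. Hintermüller, Schiela and Wollner [9] estimate the constraint violation of quadratic penalties from the mass of the multiplier and the smoothness of the state. We use that idea in Lemma 2.

The closest lower bounds concern linear programming. Powell [10] used a discretized semi-infinite program to slow down Karmarkar's algorithm. Todd and Ye [11] treat long-step primal-dual methods. The bounds in [12, 13, 14] use specially constructed polytopes and iterates that stay in a neighborhood of the central path. Papadopoulos and Hintermüller [15] study mesh-dependent iteration counts for active set methods.

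Our bound holds for every problem in a standard class, for the fully discrete penalty-barrier system, and without a neighborhood condition on the inner iterates. We know of no published bound of this kind. Arguing from only the linearized equations and positivity follows Wächter and Biegler [16]. Counting short steps by an integral along the path goes back to Sonnevend, Stoer and Zhao [17].

### 1.5 Notation

The mesh consists of intervals $T$ of length at most $h$. The state $y$ is a continuous piecewise polynomial of degree $p$. The slack lies in the space $Z_h$ of discontinuous piecewise polynomials of degree $p$, as in [1, Sect. 3.1]. The control is discontinuous of degree $p$ or $p-1$. The latter case arises when $u$ is written as the derivative of an extra state, to fit the format of [1].

Each element carries $n_q$ Gauss–Legendre nodes. For functions on the nodes, $\langle\cdot,\cdot\rangle$ is the quadrature scalar product and $\Pi$ is the orthogonal projection onto $Z_h$. On a given element, $\bar v$ is the quadrature mean of $v$, and $\operatorname{osc}v:=\max v-\min v$. Relations involving nodal functions are meant at the nodes. For $v\ge0$ we have, on each element,

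$$\max v+\max|\Pi v|\le C\bar v,\qquad \overline{\Pi v}=\bar v.$$

For a kernel $G$ we write $(G\lambda)(t):=\langle G(t,\cdot),\lambda\rangle$.

The constants $c,C>0$, and those in $O(\cdot)$, depend only on the problem data, $p$, $n_q$ and the number $\kappa$ of Definition 1. We write $a\simeq b$ if $c\le a/b\le C$. For $\omega<1/e$ we abbreviate

$$w:=\omega^{1/3},\quad\sigma:=\sqrt{\omega\tau},\quad\gamma:=\frac{\sigma}{w^2}=\frac{\tau^{1/2}}{\omega^{1/6}},\quad L:=\log\frac1\omega,\quad h_\omega:=\frac{w^2}{L}.$$

Note that $\tau=\gamma^2w$ and that $h_\omega$ increases with $\omega$. If $\omega\le\tau$, then $w^3\le\sigma\le\tau$ and $w\le\gamma$.

### 1.6 Assumptions

Let $s:=g_0+g^\top y$, where $(y,u)$ minimizes $F$ subject to (LQb) alone. Let $G(\cdot,t')$ be the change in $s$ when $g^\top y(t')$ is subtracted from the objective. We assume throughout:

- **(A.1)** $Q$ is symmetric positive semidefinite, $(A,B)$ is controllable, and $E$ has full row rank or is absent.
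- **(A.2)** $g^\top B=0$.
- **(A.3)** There are $t^\star\in(0,1)$ and $m>0$ such that $z^\star:=s+mG(\cdot,t^\star)$ vanishes at $t^\star$ and is positive elsewhere on $[0,1]$. Moreover, $\ddot z^\star(t^\star)>0$ and $s(t^\star)<0$.
- **(A.4)** $p\ge2$ and $n_q\ge p+1$.

(A.1) makes $s$ and $G$ well defined. (A.2) says that the state constraint has order at least two. (A.3) says that the optimal slack $z^\star$ has one nondegenerate touch point, with multiplier $m\delta_{t^\star}$. It implies $G(t^\star,t^\star)>0$. (A.4) includes the choice $n_q=2p$ of [1].

Like the test problems in [1], these problems do not satisfy its global boundedness assumptions. We use no theorem from [1].

### 1.7 Outline

Section 2 condenses the optimality conditions and describes their approximate solutions. Section 3 proves the main lower bound, Theorem 1. Section 4 proves the upper bounds, and Section 5 gives an example. The appendices prove Lemmas 1 and 2.

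## 2 Reformulation as a Complementarity Problem

### 2.1 Condensed Form

Define $s_{h,\omega}$ and $G_{h,\omega}$ like $s$ and $G$, but with (LQb) replaced by its penalty and with $(y,u)$ in the finite element space. The kernel $G_{h,\omega}$ is symmetric positive semidefinite and belongs to $Z_h$ in each argument.

**Lemma 1 (Kernel Estimates).** *The function $s$ is smooth, and $G$, $\partial_tG$, $\partial_t^2G$ are Lipschitz continuous on $[0,1]^2$. If $h\le h_\omega$, then*

$$|s_{h,\omega}-s|+|G_{h,\omega}-G|\le C\omega,\qquad|\partial_\omega s_{h,\omega}|+|\partial_\omega G_{h,\omega}|\le C.$$

*Moreover, $(G_{h,\omega}-G)(\cdot,t')$ oscillates by at most $C\omega/L$ on each element, for every $t'$.*

The proof is in Appendix A.

The primal-dual equations [4] of (NLP) consist of stationarity, the penalty equations "residual $+\ \omega\cdot$multiplier $=0$", and $z\lambda=\tau$. Here $\lambda$ is the multiplier of $z\ge0$ divided by the quadrature weight. Only the last equation is nonlinear.

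After the other multipliers are eliminated, stationarity in $z$ reads $z-g_0-g^\top y=\omega\Pi\lambda$. Stationarity in $(y,u)$ gives $g_0+g^\top y=s_{h,\omega}+G_{h,\omega}\lambda$. We obtain

$$R_\omega(z,\lambda):=z-\omega\Pi\lambda-s_{h,\omega}-G_{h,\omega}\lambda=0,\qquad z\lambda=\tau.\tag{2.1}$$

Since (NLP) is strictly convex and coercive, (2.1) has exactly one positive solution, the *central point*.

### 2.2 Newton Steps and Runs

A *damped Newton step for $(\omega,\tau)$* moves all variables along the Newton direction of the primal-dual equations, with a step length $\alpha\in(0,1]$ that keeps $z$ and $\lambda$ positive. The undamped step would satisfy all linear equations. Hence

$$R_\omega(z^+,\lambda^+)=(1-\alpha)R_\omega(z,\lambda),\qquad\lambda z^++z\lambda^+=(2-\alpha)z\lambda+\alpha\tau.\tag{2.2}$$

**Definition 1 (Accuracy).** Fix $\kappa\ge2$ and let $\hat\tau:=\max\{\omega,\tau\}$. A positive pair $(z,\lambda)$ with $z\in Z_h$ is *accurate for $(\omega,\tau)$* if

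$$z\lambda\le\kappa\hat\tau,\qquad|R_\omega(z,\lambda)|\le\kappa\sqrt{\omega\hat\tau}.$$

**Definition 2 (Run).** A *run* has nonincreasing positive parameters $(\omega_i,\tau_i)$, $i=0,\dots,n$, and starts from a pair that is accurate for $(\omega_0,\tau_0)$. Stage $i\ge1$ consists of $K_i\ge1$ damped Newton steps for $(\omega_i,\tau_i)$ and ends at a pair that is accurate for $(\omega_i,\tau_i)$.

The step lengths may come from any line search, or from an oracle. Short-step methods are runs with $K_i=1$.

### 2.3 Shape of Accurate Pairs

**Lemma 2 (Contact Zone).** *Let $\omega\le\tau$ and $h\le h_\omega$, and let $\gamma$ be sufficiently small. Let $(z,\lambda)$ be accurate for $(\omega,\tau)$, and put $\phi:=s+G\lambda$. Then $\langle1,\lambda\rangle+\|\phi\|_{C^2}\le C$. The set where $\phi<0$ is an interval $I=(t_-,t_+)$, which tends to $t^\star$ as $\gamma\to0$, and*

$$|I|\simeq w,\qquad\phi\simeq(t-t_-)(t-t_+)\ \text{on }[0,1],\qquad\ddot\phi\ge c\ \text{on }I.$$

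*The function $M:=\sigma+|\phi|$ varies by a bounded factor on each element. Furthermore,*

$$z-\omega\Pi\lambda=\phi+O(\sigma),\tag{2.3}$$

$$\begin{aligned}z&\le C\sigma^2/M&&\text{on elements that meet }I,\\ \omega\lambda&\le C\sigma^2/M&&\text{on elements not contained in }I.\end{aligned}\tag{2.4}$$

The proof is in Appendix B. Put $V(t):=w+|t-t_-|$. The form of $\phi$ gives, by direct integration,

$$\langle1,\tau/M\rangle\le C\gamma^2\log(1/\gamma)\le C\gamma,\qquad\langle1,V/M\rangle\le CL,\qquad V/M\le Cw/\sigma.\tag{2.5}$$

## 3 Lower Bound

### 3.1 A Newton Step on One Element

With more nodes than polynomial coefficients, the unknowns at different nodes do not decouple. We therefore control a mean of the complementarity products.

**Lemma 3 (Growth of the Mean Product).** *On one element, let the polynomials $v,v^+$ of degree at most $p$ and the nodal functions $\ell,\ell^+$ be positive, with*

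$$\ell v^++v\ell^+\le2v\ell+\alpha\delta^2.$$

*Put $d:=\Pi\ell-v$ and $P:=\overline{vd}$, and define $d^+,P^+$ likewise. Suppose that $D:=\min d>0$. Then, for a constant $C_0$,*

$$D\,\overline{v^+}\le2P+C_0P^2/D^2+\alpha\delta^2.\tag{3.1}$$

*Suppose also that $d^+>0$, and that*

$$\xi_1:=\frac{\operatorname{osc}d}{D}\le\frac14,\qquad\xi_2:=\frac{\operatorname{osc}(d^+-d)}{D}+\frac{C_0P}{D^2}\le\frac14.$$

*Then, with $\rho:=\max d^+/d$,*

$$P^+\le\max\big\{(1+3\xi_1^2+3\xi_2)P+3\alpha\delta^2,\ \rho\alpha\delta^2\big\}.\tag{3.2}$$

*Proof.* Take means in the hypothesis. Since $v,v^+$ are polynomials, we may replace $\ell,\ell^+$ by their projections. This gives

$$\overline{\ell v^+}\ge\overline{dv^+},\qquad\overline{v\ell^+}\ge\max\{0,\overline{vd^+}\},\qquad\overline{v\ell}=P+\overline{v^2}.$$

Also $2\overline{v^2}\le C_0\bar v^2\le C_0P^2/D^2$. Hence

$$\overline{dv^+}+\max\{0,\overline{vd^+}\}\le2P+C_0P^2/D^2+\alpha\delta^2,$$

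which implies (3.1).

Write $d^+/d=1+(d^+-d)/d$ and compare each node with the node at which $\rho$ is attained. We find

$$d^+/d\ge\rho-|\rho-1|\xi_1-\operatorname{osc}(d^+-d)/D.$$

Therefore

$$P^+\le\rho\,\overline{dv^+}\le\rho\big(2-\rho+|\rho-1|\xi_1+\xi_2\big)P+\rho\alpha\delta^2.$$

For $\rho\ge3$ the coefficient of $P$ is negative. For $\rho\le3$ it is at most $1-(\rho-1)^2+3|\rho-1|\xi_1+3\xi_2\le1+3\xi_1^2+3\xi_2$. ∎

### 3.2 Cost of One Stage

**Theorem 1 (Lower Bound for a Stage).** *There are $c,C>0$ with the following property. Let $C\omega^{4/3}\le\omega'<\omega<1/e$, $\tau\ge\omega$, $0\le\tau'\le\tau$ and $h\le h_{\omega'}$. Suppose that $K$ damped Newton steps for $(\omega',\tau')$ lead from a pair that is accurate for $(\omega,\tau)$ to a pair with $|R_{\omega'}|\le\kappa\sqrt{\omega\tau}$. Then, with $q:=\omega'/\omega$,*

$$K+1\ \ge\ c\,\sqrt q\,(1-q)\,\omega^{1/6}\tau^{-1/2}.$$

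*Proof.* Put $\varepsilon:=(1-q)/2$ and $\delta:=\sigma/\sqrt q$. Let $\eta>0$ be a sufficiently small constant. The constants $c,C$ in this proof do not depend on $\eta$. We derive a contradiction from

$$q\ge w/\eta,\qquad(K+1)\,\delta\le\eta^2\varepsilon w^2.\tag{3.3}$$

These inequalities imply $w\le\gamma\le\eta^2\varepsilon\sqrt q$ and $K\le1/w$. We also have $hw\le\omega/L\le\delta/L$. Lemma 2 applies to the initial pair $(z_0,\lambda_0)$, and $\phi,I,M,V$ refer to that pair.

**Step 1: Setting.** Let $R_k:=R_{\omega'}(z_k,\lambda_k)$. By (2.2) and Lemma 1,

$$R_k=\nu_kR_0,\qquad\nu_k:=\prod_{j<k}(1-\alpha_j),\qquad R_0=(1-q)\,\omega\Pi\lambda_0+O(\sigma).$$

On elements that meet $I$, (2.3)–(2.4) give $\omega\Pi\lambda_0=-\phi+O(\sigma)$. Thus $R_0\ge c\varepsilon w^2$ near the middle of $I$, and the final residual bound forces $\nu_K\le1/2$.

Stop at the first index with $\nu_k\le1-q/2$, and shorten the last step so that equality holds. This preserves positivity and (3.3). We may thus assume $\nu_K=1-q/2$. Then

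$$\sum_k\alpha_k\le\log(1/\nu_K)\le q,$$

and $\varepsilon_k:=(1-\nu_k)(1-q)/q$ increases from $0$ to $\varepsilon_K=\varepsilon$. Define

$$v_k:=z_k/q,\qquad\ell_k:=\omega\lambda_k,\qquad d_k:=\Pi\ell_k-v_k,$$

$$\zeta_k:=\lambda_k-\lambda_0,\qquad\psi_k:=G\zeta_k/q,\qquad f_k:=-(1+\varepsilon_k)\phi-\psi_k.$$

By (2.2), consecutive pairs $(v_k,\ell_k)$ satisfy the first hypothesis of Lemma 3, and

$$q\,(d_k-d_0)=(1-\nu_k)R_0-G_{h,\omega'}\zeta_k.\tag{3.4}$$

We follow the iterates on slowly shrinking subintervals of $I$. Put

$$e_k:=\frac\delta\eta+\eta\varepsilon w^2\alpha_k,\qquad\varrho_k:=\frac1w\Big(\frac\delta\eta+\sum_{j<k}e_j\Big),\qquad I_k:=[t_-+\varrho_k,\ t_+-\varrho_k].$$

By (3.3), $h\le\varrho_k\le2\eta\varepsilon w$. Call an element *far* if it does not meet $(t_--w,t_++w)$, and *near* otherwise. On far elements, $\phi\simeq V^2$. We shall prove by induction that

$$\bar v_k\le\delta\ \text{ on elements in }I_k,\qquad\lambda_k\le\frac{\tau}{\eta\phi}\ \text{ on far elements}.\tag{H$_k$}$$

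On $I_0$ we have $M\ge c\delta/\eta$, so (2.4) gives $v_0\le C\delta^2/M\le C\eta\delta$. The second part of (H$_0$) also follows from (2.4).

**Step 2: Consequences of (H$_k$).** We show that (H$_k$) implies

$$\langle1,\lambda_k\rangle\le C,\qquad\varepsilon_k\le C\eta\varepsilon,\qquad|\psi_k|+V|\dot\psi_k|\le C\eta\varepsilon V^2,\tag{3.5}$$

$$d_k=f_k+O(\delta)\quad\text{and}\quad f_k\ge cw\operatorname{dist}(t,\partial I_k)-C\delta\quad\text{on }I_k.\tag{3.6}$$

*Total mass.* The mass of $\lambda_k$ on far elements is at most $C\tau/(\eta w)=C\gamma^2/\eta$. On an element in $I_k$ we have $\bar d_k\ge-\bar v_k\ge-\delta$. So (3.4) shows that the mean of $G_{h,\omega'}\lambda_k$ there is at most $C$. Since $G(t^\star,t^\star)>0$, we have $G_{h,\omega'}\ge c$ when both arguments lie in near elements. Hence $\langle1,\lambda_k\rangle\le C$.

Now (3.4), Lemma 1 and $1-\nu_k\le q/2$ give $d_k=f_k+O(\delta)$ on $I_k$. Since $\bar\ell_k=\bar d_k+\bar v_k$, every element in $I_k$ satisfies

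$$0<\omega\bar\lambda_k=\bar f_k+O(\delta),\qquad\omega\bar\zeta_k=\varepsilon_k|\bar\phi|-\bar\psi_k+O(\delta).\tag{3.7}$$

*Curvature.* Let $N:=\langle1,\zeta_k\rangle$ and $X:=\sum_T|T|\,|\bar\zeta_k|$. Split $G\zeta_k$ into near and far elements and use the Lipschitz continuity in Lemma 1. For $i\in\{0,2\}$ and all $t$, this gives

$$\Big|\psi_k^{(i)}(t)-\frac Nq\,\partial_t^iG(t,t_-)\Big|\le\frac Cq\Big(wX+h+\frac{\gamma^2}\eta\Big)\le C\eta(X+\varepsilon).$$

By the mass bound, some element in $I_k$ has $\omega\bar\lambda_k\le Cw^2$. By (3.7), $|\psi_k|\le Cw^2\le C\eta\varepsilon$ at some point of this element. The case $i=0$ therefore bounds $|N|/q$, and the case $i=2$ then yields

$$|N|+\|\ddot\psi_k\|_\infty\le C\eta(X+\varepsilon).\tag{3.8}$$

*Redistribution of mass.* On the first and last elements in $I_k$ we have $|\phi|\le C\eta\varepsilon w^2$. Thus (3.7) gives $\bar\psi_k\le C\eta\varepsilon w^2$ on these two elements. By (3.8), $\psi_k\le C\eta(X+\varepsilon)w^2$ on all elements strictly between them. On those elements, (3.7) implies

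$$\bar\zeta_k\ge\varepsilon_k|\bar\phi|/\omega-C\eta(X+\varepsilon)/w.$$

On every other element we use $\bar\zeta_k\ge-\bar\lambda_0$. Those that meet $I$ have total length $O(\varrho_k)$ and satisfy $\bar\lambda_0\le C/w$. The rest carry mass at most $C\gamma$, by (2.4)–(2.5). Together they carry mass at most $C\eta\varepsilon$.

Consequently, $X_-:=\sum_T|T|\max\{0,-\bar\zeta_k\}$ and $N$ satisfy

$$X_-\le C\eta(X+\varepsilon),\qquad N\ge c\,\varepsilon_k-C\eta(X+\varepsilon).$$

Since $X=N+2X_-$, inequality (3.8) gives $X\le C\eta(X+\varepsilon)$. For small $\eta$ we conclude that

$$X+\varepsilon_k+\|\ddot\psi_k\|_\infty\le C\eta\varepsilon.$$

*Pointwise bounds.* By (3.7), $\sum_{T\subset I_k}|T|\,|\bar\psi_k|\le C\eta\varepsilon w^3$. Hence $|\psi_k|\le C\eta\varepsilon w^2$ at some point of the first third of $I$ and at some point of its last third. With the bound on $\ddot\psi_k$, this proves (3.5).

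It follows that $\ddot f_k\le-c$ and $|\dot f_k|\le Cw$ on $I$. By (3.7), $f_k\ge-C\delta$ at both ends of $I_k$. Strong concavity now gives (3.6).

**Step 3: Induction inside the zone.** Assume (H$_0$),…,(H$_k$) with $k<K$, and fix an element $T\subset I_{k+1}$. For $j\le k$, put $D_j:=\min_Td_j$ and $P_j:=\overline{v_jd_j}$. By (3.6) and for small $\eta$,

$$D_j\ge c\,(e_j+\dots+e_k)\ge c\,(k+1-j)\frac\delta\eta+c\,\eta\varepsilon w^2\alpha_j,\qquad\operatorname{osc}d_j\le C\delta.\tag{3.9}$$

For $j<k$, (3.4) gives

$$d_{j+1}-d_j=\frac{\alpha_j\nu_j}{q}R_0-\frac1qG_{h,\omega'}(\lambda_{j+1}-\lambda_j).$$

On $T$ we have $\operatorname{osc}R_0\le C\sigma$, and $\operatorname{osc}\psi_j,\operatorname{osc}\psi_{j+1}\le Chw$. Together with Lemma 1, this shows

$$\operatorname{osc}(d_{j+1}-d_j)\le C\delta\,(\alpha_j/q+1/L).$$

By (3.5)–(3.6), we also have $|d_{j+1}-d_j|\le C\eta\varepsilon w^2$ on $T$. The last term in the bound for $D_j$ thus shows that $\rho\alpha_j\le C_1$ in Lemma 3, for a constant $C_1$.

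We claim that $P_j\le C_2\delta^2$ for all $j\le k$, where $C_2:=2(\kappa+C_1+3)$. Initially, $P_0\le\overline{v_0\ell_0}\le\kappa\delta^2$. As long as the claim holds, step $j$ satisfies

$$\xi_1\le\frac{C\eta}{k+1-j},\qquad\xi_2\le\frac{C\eta\,(\alpha_j/q+1/L)}{k+1-j}+\frac{CC_2\eta^2}{(k+1-j)^2}.$$

Since $\sum\alpha_j\le q$ and $\log K\le L$, the sum of $3\xi_1^2+3\xi_2$ over these steps is at most $C\eta$. For small $\eta$, Lemma 3 applies and the product of the factors $1+3\xi_1^2+3\xi_2$ is at most $2$. Iterating (3.2) proves the claim.

Finally, (3.1) and (3.9) give $\bar v_{k+1}\le C\delta^2/D_k\le C\eta\delta\le\delta$. This is the first part of (H$_{k+1}$).

**Step 4: Induction on far elements.** For $j\le k$, the identity $R_j=\nu_jR_0$ and (H$_j$) give, at far nodes,

$$z_j=\phi+q\psi_j+O(\sigma+\gamma^2w^2/\eta).$$

By (3.3) and (3.5), it follows that $\phi/2\le z_j\le2\phi$. For $j<k$, put $\rho:=z_{j+1}/z_j\le4$. Then (2.2) yields

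$$z_{j+1}\lambda_{j+1}\le\rho(2-\rho)\,z_j\lambda_j+\rho\alpha_j\tau\le z_j\lambda_j+4\alpha_j\tau.$$

Hence $z_k\lambda_k\le(\kappa+4)\tau$. One more use of (2.2) gives

$$\lambda_{k+1}\le(2z_k\lambda_k+\tau)/z_k\le C\tau/\phi.$$

This completes the proof of (H$_{k+1}$).

Thus (H$_K$) holds, and (3.5) gives $\varepsilon=\varepsilon_K\le C\eta\varepsilon$. This is impossible for small $\eta$. Therefore $q\ge w/\eta$ implies $K+1>\eta^2\varepsilon w^2/\delta$, which is the assertion. ∎

### 3.3 Cost of a Run

**Corollary 1 (Lower Bounds for a Run).** *Fix $\omega_0<1/e$, $\theta\in(0,1)$, $\beta\in(1/3,1]$ and $\chi\in(1,4/3)$. The constants below may depend on these numbers. Consider a run with $\omega_n=\mathrm{tol}$, where $\mathrm{tol}$ and $h$ are sufficiently small.*

1. *If $h\le h_{\mathrm{tol}}$, and $\tau_i\le\omega_i^\beta$ and $\omega_i\ge\theta\omega_{i-1}$ throughout, then $\sum K_i\ge c\,\mathrm{tol}^{1/6-\beta/2}$.*
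2. *If $\tau_i\le\omega_i$ and $\omega_i\ge\theta\omega_{i-1}$ throughout, then $\sum K_i\ge c\min\{\mathrm{tol}^{-1/3},(h\log(1/h))^{-1/2}\}$.*
3. *If $h\le h_{\mathrm{tol}}$, and $\tau_i\le\omega_i$ and $\omega_i\ge\omega_{i-1}^\chi$ throughout, then $\sum K_i\ge c\,\mathrm{tol}^{-1/8}$.*

*Proof.* For part 1, consider the stages with $\omega_i\le2\,\mathrm{tol}$. They satisfy $\omega_{i-1}\le2\,\mathrm{tol}/\theta$, and their decrements $\omega_{i-1}-\omega_i$ sum to at least $\mathrm{tol}$. Theorem 1 with $\tau=\omega_{i-1}^\beta$ gives

$$2K_i\ge K_i+1\ge c\,(\omega_{i-1}-\omega_i)\,\mathrm{tol}^{-5/6-\beta/2}.$$

Summing proves the bound.

For part 2, put $\mu:=\max\{\mathrm{tol},(2h\log(1/h))^{3/2}\}$, so that $h\le h_\mu$. Cut the run after the last stage with $\omega_i\ge\mu$. That stage has $\omega_i\le\mu/\theta$, so part 1 with $\beta=1$ gives the bound.

For part 3, consider again the stages with $\omega_i\le2\,\mathrm{tol}$. If all of them have $\omega_i\ge\omega_{i-1}/2$, the argument for part 1 applies. Otherwise, one of them satisfies, by Theorem 1,

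$$2K_i\ge c\,\omega_i^{1/2}\omega_{i-1}^{-5/6}\ge c\,\omega_i^{1/2-5/(6\chi)}\ge c\,\mathrm{tol}^{-1/8}.\qquad∎$$

## 4 Upper Bound

For a sufficiently small constant $\omega_\star$, consider the parameter region

$$\mathcal P:=\big\{(\omega,\tau):\ \omega\le\omega_\star,\ \ \omega\le\tau\le w/L^2,\ \ h\le h_\omega\big\}.$$

In this region $\gamma L\le1$, and Lemma 2 applies to the central point.

### 4.1 Stability

**Lemma 4 (Stability in the Maximum Norm).** *Let $(z,\lambda)$ be the central point for $(\omega,\tau)\in\mathcal P$. Let $\Delta z,b_1\in Z_h$ and the nodal functions $\Delta\lambda,b_2$ satisfy*

$$\Delta z-\omega\Pi\Delta\lambda-G_{h,\omega}\Delta\lambda=b_1,\qquad\frac{\Delta z}z+\frac{\Delta\lambda}\lambda=b_2,$$

*with $|b_1|\le B_1M$ and $|b_2|\le B_2$ for numbers $B_1,B_2$. Then*

$$|\Delta z/z|+|\Delta\lambda/\lambda|\le C\,(B_1/\gamma+B_2).$$

*Proof.* From (2.3)–(2.4) and $z\cdot\omega\lambda=\sigma^2$ we obtain

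$$(z,\omega\lambda)\simeq(\sigma^2/M,\ M)\ \text{ in }I,\qquad(z,\omega\lambda)\simeq(M,\ \sigma^2/M)\ \text{ outside }I.$$

In particular, $z$ and $\lambda$ vary by bounded factors on each element, and $z+\omega\lambda\simeq M$.

Define $Uv:=\Pi(\omega\lambda v/z)$ on $Z_h$, and put $W:=\omega^{-1}U(\mathrm{Id}+U)^{-1}$. Both operators are symmetric positive definite and act elementwise. On each element, the eigenvalues of $(\mathrm{Id}+U)^{-1}$ are comparable to $z/M$, and those of $W$ are comparable to $\lambda/M$.

With $\psi:=G_{h,\omega}\Delta\lambda$, elimination gives

$$\Delta z=(\mathrm{Id}+U)^{-1}\big(\omega\Pi(\lambda b_2)+\psi+b_1\big),$$

$$\Pi\Delta\lambda+W\psi=(\mathrm{Id}+U)^{-1}\Pi(\lambda b_2)-Wb_1.$$

Hence, on each element,

$$|\Delta z/z|\le C\big(B_1+B_2+\max|\psi|/M\big),\qquad|\Pi\Delta\lambda+W\psi|\le C\big(B_2\tau/M+B_1\lambda\big).\tag{4.1}$$

Let $\mathcal E^2:=\langle\Delta\lambda,\psi\rangle+\langle W\psi,\psi\rangle$. Both terms are nonnegative. The Cauchy–Schwarz inequality for the kernel $G_{h,\omega}$ and Lemma 1 give

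$$|\psi(t)-\psi(t')|\le C\mathcal E\big(|t-t'|+\sqrt\omega\big).$$

On elements in $I$, the eigenvalues of $W$ are at least $c/\omega$. So some node in $I$ has $|\psi|\le C\mathcal E\sqrt{\omega/w}=C\mathcal Ew$. Together these bounds show that $|\psi|\le C\mathcal EV$ everywhere.

Insert this bound in $\mathcal E^2=\langle\Pi\Delta\lambda+W\psi,\psi\rangle$. By (2.4)–(2.5), $\langle\lambda,V\rangle\le C(w+\tau L)\le Cw$. Thus (4.1) and (2.5) give

$$\mathcal E\le C(B_2\tau L+B_1w),\qquad|\psi|/M\le C\mathcal Ew/\sigma\le C(B_2\gamma L+B_1/\gamma).$$

The assertion follows from (4.1) and $\gamma L\le1$. ∎

### 4.2 Path Following

**Theorem 2 (Upper Bound Along a Curve).** *Take a piecewise smooth curve in $\mathcal P$ along which $\omega$ and $\tau$ do not increase. There is a run from the central point of its initial parameters to its final parameters, with one undamped Newton step per stage, with $\omega_i\ge\omega_{i-1}/2$, and with at most*

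$$1+C\int\Big(|d\log\tau|+\omega^{1/6}\tau^{-1/2}\,|d\log\omega|\Big)$$

*steps. All its parameters lie on the curve.*

*Proof.* Measure distances between positive pairs by the maximum norm of the differences of their logarithms. The Jacobian of (2.1) is nonsingular, so the central point depends smoothly on the parameters.

Its derivative with respect to $\log\tau$ solves the system of Lemma 4 with $b_1=0$ and $b_2=1$. Its derivative with respect to $\log\omega$ solves the system with $b_2=0$ and

$$b_1=\omega\Pi\lambda+\omega\big(\partial_\omega s_{h,\omega}+\partial_\omega G_{h,\omega}\lambda\big)=O(M).$$

Hence the central points trace a path whose length is at most $C$ times the stated integral.

Write a pair near a central point as $(z(1+a_1),\lambda(1+a_2))$. After one undamped Newton step, the relative errors $a_1^+,a_2^+$ solve the system of Lemma 4 with $b_1=0$ and

$$b_2=a_1a_2-a_2a_1^+-a_1a_2^+.$$

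Thus $\|a^+\|_\infty\le C\|a\|_\infty^2$ when $\|a\|_\infty$ is small. So there is a constant $\epsilon\le1/4$ such that one step maps distance $2\epsilon$ from the central point to distance at most $\epsilon$. The resulting pair has $R_\omega=0$ and $z\lambda\le2\tau$, and is therefore accurate.

Divide the curve into pieces along which the central point moves by at most $\epsilon$ and $\omega$ falls by at most a factor of two. Take one step per piece. ∎

**Corollary 2 (Sharpness and a Faster Schedule).** *Fix $\beta\in(1/3,1]$ and a sufficiently small $\omega_0$, and let $\mathrm{tol}<\omega_0$ and $h\le h_{\mathrm{tol}}$. The constants below may depend on $\beta$ and $\omega_0$.*

1. *From the central point for $(\omega_0,\omega_0^\beta)$, a run along $\tau=\omega^\beta$ with $\omega_i\ge\omega_{i-1}/2$ reaches $\omega=\mathrm{tol}$ in $O(\mathrm{tol}^{1/6-\beta/2})$ steps.*
2. *From the central point for $(\omega_0,\omega_0)$, a run with $\omega_i\ge\omega_{i-1}/2$ reaches $\omega=\tau=\mathrm{tol}$ in $O(\log^2(1/\mathrm{tol}))$ steps.*

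*Proof.* Part 1 follows by evaluating the integral in Theorem 2.

For part 2, follow $\tau=\min\{\omega_0,w/L^2\}$ until $\omega=\mathrm{tol}$, and then lower $\tau$ to $\mathrm{tol}$ at fixed $\omega$. The portion with $\tau=\omega_0$ costs $O(1)$. Where $\tau=w/L^2$, we have $\omega^{1/6}\tau^{-1/2}=L$, so this portion costs $O(\log^2(1/\mathrm{tol}))$. The final portion costs $O(\log(1/\mathrm{tol}))$. ∎

## 5 Example: The Bryson–Denham Problem

This textbook problem [18] is

$$\min\ \frac12\int_0^1u^2\,dt\quad\text{s.t.}\quad\dot y_1=y_2,\quad\dot y_2=u,\quad y(0)=(0,1),\quad y(1)=(0,-1),\quad y_1\le g_0.$$

Assumptions (A.1) and (A.2) hold, and $G$ is the Green's function of the clamped beam. With $x:=|t-1/2|$,

$$s(t)=g_0-\frac14+x^2,\qquad G\big(t,\tfrac12\big)=\frac1{192}-\frac{x^2}{16}+\frac{x^3}{12}.$$

For $1/6<g_0<1/4$, the choice $t^\star=1/2$ and $m=48-192g_0$ gives

$$z^\star(t)=(12g_0-2)\,x^2+(4-16g_0)\,x^3,$$

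so (A.3) holds.

Take any $p\ge2$, $n_q=2p$ and $h\le h_{\mathrm{tol}}$. Among runs with $\omega=\tau$ and bounded reduction factors, the optimal number of steps is $\Theta(\mathrm{tol}^{-1/3})$. The schedule of Corollary 2 joins the same initial and final parameters in $O(\log^2(1/\mathrm{tol}))$ steps.

This does not conflict with the small iteration counts reported in [1]. On meshes with about a hundred elements, the mesh-dependent term in Corollary 1 is small.

## 6 Conclusions

At a nondegenerate touch point, on meshes with $h\le h_\omega$ and for $\omega\le\tau\le\omega^{1/3}/\log^2(1/\omega)$, halving the penalty parameter costs of order $\omega^{1/6}\tau^{-1/2}$ Newton steps, and no line search improves this order. Lowering the barrier parameter is cheap by comparison. The barrier parameter should therefore be kept near the cube root of the penalty parameter, and brought into the range $\tau\le\omega$ only at the end.

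The lower bound does not cover separate primal and dual step lengths, higher-order or pointwise corrections such as those in [7], changes of mesh during a run, or reductions of $\omega$ faster than those in Theorem 1. We do not claim that the bounds $\mathrm{tol}^{-1/8}$ and $\log^2(1/\mathrm{tol})$ are sharp.

## Appendix A Proof of Lemma 1

For $x=(y,u)\in H^1\times L^2$, put $\mathcal Cx:=(\dot y-Ay-Bu,\ y(0),\ Ey(1))$ and $\mathsf d:=(0,y_0,y_E)$. Define the Hilbert norm

$$\|x\|_\omega^2:=2F(x)+\|\mathcal Cx\|^2/\omega,$$

with scalar product $\langle\cdot,\cdot\rangle_\omega$. Let $x^\circ$ minimize $F(x)+\|\mathcal Cx-\mathsf d\|^2/(2\omega)$. Let $x^t$ represent the functional $x\mapsto g^\top y(t)$.

With $\pi:=(\dot y-Ay-Bu)/\omega$, the function $x^t$ satisfies $u=B^\top\pi$ and, for some vector $\vartheta$,

$$\dot y=Ay+BB^\top\pi+\omega\pi,\qquad\dot\pi=Qy-A^\top\pi-g\delta_t,$$

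$$y(0)=\omega\pi(0),\qquad\pi(1)=-E^\top\vartheta,\qquad Ey(1)=\omega\vartheta.$$

The function $x^\circ$ satisfies the same system without $\delta_t$, and with $y(0)-y_0$ and $Ey(1)-y_E$ in the boundary conditions. At $\omega=0$ these are the optimality systems that define $G$ and $s$.

For a solution of the homogeneous system, integrating $\frac d{dt}(\pi^\top y)$ gives

$$\int_0^1\big(y^\top Qy+|B^\top\pi|^2+\omega|\pi|^2\big)\,dt+\omega|\pi(0)|^2+\omega|\vartheta|^2=0.$$

By (A.1), the solution vanishes for every $\omega\in[0,1]$, including $\omega=0$. Hence the solutions above depend smoothly on time, on $t$ and on $\omega\in[0,1]$, on either side of the source point.

At the source point $\pi$ jumps by $-g$. By (A.2), $u$ is continuous and $\dot y$ jumps only by $-\omega g$. At $\omega=0$, the first two time derivatives of $g^\top y$ are $g^\top Ay$ and $g^\top A(Ay+Bu)$. Both are continuous across the source point, which proves the stated regularity of $G$.

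Put $G_\omega(t,t'):=\langle x^t,x^{t'}\rangle_\omega$ and $s_\omega:=g_0+g^\top y^\circ$. Smooth dependence on $\omega$ gives

$$|s_\omega-s|+|G_\omega-G|+|\partial_t(G_\omega-G)|+\|\mathcal Cx^t\|+\|\mathcal Cx^\circ-\mathsf d\|\le C\omega.$$

By (A.4), quadrature is exact for the quadratic terms. So the discrete counterparts $x_h^t,x_h^\circ$ are the $\langle\cdot,\cdot\rangle_\omega$-orthogonal projections of $x^t,x^\circ$.

Approximate $\dot y$ and $u$ by piecewise linear functions and integrate. The error is $O(h+\omega)$ on the element containing the source point and $O(h^2)$ elsewhere. Thus

$$\|x^t-x_h^t\|_\omega^2+\|x^\circ-x_h^\circ\|_\omega^2\le C(h^3+h\omega^2)/\omega\le C\omega/L.$$

By orthogonality,

$$(G_\omega-G_{h,\omega})(t,t')=\langle x^t-x_h^t,\ x^{t'}-x_h^{t'}\rangle_\omega,\qquad(s_\omega-s_{h,\omega})(t)=\langle x^t-x_h^t,\ x^\circ-x_h^\circ\rangle_\omega.$$

Both are $O(\omega/L)$. This proves the uniform bound and the oscillation bound.

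The same estimates give $\|\mathcal Cx_h^t\|+\|\mathcal Cx_h^\circ-\mathsf d\|\le C\omega$. Differentiating the discrete equations yields

$$\partial_\omega G_{h,\omega}(t,t')=\omega^{-2}\langle\mathcal Cx_h^t,\mathcal Cx_h^{t'}\rangle,\qquad\partial_\omega s_{h,\omega}(t)=\omega^{-2}\langle\mathcal Cx_h^t,\mathcal Cx_h^\circ-\mathsf d\rangle.$$

Both are therefore bounded. ∎

## Appendix B Proof of Lemma 2

**Convergence of the multiplier.** Regard $\lambda$ as a measure by means of the quadrature weights. Put $\Lambda:=\langle1,\lambda\rangle$ and $\phi_h:=s_{h,\omega}+G_{h,\omega}\lambda$. Let $\mathcal E^2\ge0$ be the value of the quadratic form $G_{h,\omega}$ at $\lambda-m\delta_{t^\star}$.

By Lemma 1, $s_{h,\omega}+mG_{h,\omega}(\cdot,t^\star)=z^\star+O(\omega)$. Accuracy gives $\langle\lambda,\phi_h\rangle\le\kappa\tau+\kappa\sigma\Lambda$. Expanding $\mathcal E^2$ and using Cauchy–Schwarz, we obtain

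$$\mathcal E^2+\langle\lambda,z^\star\rangle\le C\tau(1+\Lambda)-m\phi_h(t^\star),\qquad|\phi_h(t^\star)|\le C(\omega+\mathcal E).\tag{B.1}$$

By (A.3), $G(t^\star,\cdot)+Cz^\star\ge c$ for suitable constants. Integrating against $\lambda$ and using (B.1) gives $\Lambda+\mathcal E^2\le C(1+\mathcal E+\tau\Lambda)$. Since $\tau\le\gamma^3$ is small, $\Lambda\le C$. This proves the $C^2$ bound and (2.3).

Taking means in (2.3) gives

$$\omega\bar\lambda\ge-\bar\phi-C\sigma.\tag{B.2}$$

Sum (B.2) over the elements with $\bar\phi<0$. Since $\phi$ is uniformly Lipschitz, we find $\min\phi\ge-o(1)$ as $\gamma\to0$. Now (B.1) shows that $\mathcal E$, $\langle\lambda,z^\star\rangle$ and $\phi_h(t^\star)$ tend to zero.

Every weak limit of $\lambda$ is therefore supported at $t^\star$ and has mass $m$. By Lemma 1, $\phi\to z^\star$ in $C^2$. Hence, for small $\gamma$, the function $\phi$ is uniformly convex in a fixed neighborhood of $t^\star$. It has a unique minimizer $t_c$, with $t_c\to t^\star$, and

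$$\phi(t)-\phi(t_c)\simeq(t-t_c)^2\quad\text{on }[0,1].$$

**Upper bound on the depth.** Let $\Theta:=\max\{0,-\phi(t_c)\}$. If $\Theta\ge w^2$, then (B.2) gives $\omega\bar\lambda\ge\Theta/4$ on elements of total length at least $c\sqrt\Theta$. This implies $\Theta^{3/2}\le C\omega$. In either case, $\Theta\le Cw^2$.

Choose $C_3$ so that $\phi\ge c(t-t_c)^2$ for $|t-t_c|\ge C_3w$. On elements within distance $C_3w$ of $t_c$, the function $\phi$ varies by at most $Chw\le C\sigma$. On all other elements it varies by a bounded factor. So $M$ varies by a bounded factor on every element.

**Proof of (2.4).** Suppose that $\phi\le0$ somewhere on an element, so that $-\phi\ge cM-C\sigma$ on that element. Multiply (2.3) by $z$ and take means. Since $\overline{z\,\Pi\lambda}=\overline{z\lambda}$, we get

$$\bar z^2+\bar z\,(c\min M-C\sigma)\le\kappa\sigma^2.$$

This gives first $\bar z\le C\sigma$, and then $z\le C\sigma^2/M$.

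If $\phi\ge0$ somewhere on the element, multiply (2.3) by $\omega\lambda$ instead. Since $\overline{\lambda\,\Pi\lambda}\ge\bar\lambda^2$, the same argument gives $\omega\lambda\le C\sigma^2/M$.

**Lower bound on the depth.** Elements farther than $C_3w$ from $t_c$ carry mass at most $C\tau/w=C\gamma^2$. On the others, (2.3)–(2.4) give $\omega\bar\lambda\le\Theta+C\sigma$. Therefore

$$m/2\le\Lambda\le C(\Theta/w^2+\gamma),$$

and $\Theta\simeq w^2$ for small $\gamma$.

It follows that $\phi$ has exactly two zeros $t_\pm$, at distance comparable to $w$. Near $t^\star$, the quotient $\phi(t)/((t-t_-)(t-t_+))$ is a second divided difference of $\phi$, and hence is comparable to one. Away from $t^\star$, its numerator and denominator are both comparable to one. ∎
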